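# SHARP ITERATION EXPONENTS FOR A HYBRID PARALLEL SUBGRADIENT EXTRAGRADIENT-LINE ALGORITHM ON LEAST SQUARES PROBLEMS, WITH AN APPLICATION TO IMAGE RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peeyada, Cholamjiak and Yambangwai proved the strong convergence of a hybrid inertial parallel algorithm and applied it to systems of $N$ least squares problems. We study its worst-case speed on consistent systems whose normal matrices have spectra in $[1/\kappa,2]$. If the weights are bounded below, the algorithm halves the initial error within $O(\kappa^2)$ iterations. Under a nonnegativity constraint, the order $\kappa^2$ is attained for every $N$ and every choice of weights. Without constraints, every exponent below $2$ is attained for each $N\ge3$, by suitable weights arbitrarily close to any given positive constant weights. Both lower bounds use zero inertia and a dimension that grows with $\kappa$. If the hybrid projection is deleted, the noninertial algorithm needs only $O(\kappa)$ iterations.

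**Keywords.** Common variational inequality problems; Hybrid algorithm; Image recovery; Least squares; Lower bound.

## 1. Introduction and Preliminaries

Throughout, $C\subset\mathbb R^d$ is a nonempty closed convex set, and $P_C$ is the metric projection onto it. Given monotone mappings $A_1,\dots,A_N$, the common variational inequality problem asks for $x^*\in C$ with

$$\langle A_ix^*,x-x^*\rangle\ge0,\qquad \forall x\in C,\ i=1,\dots,N. \tag{1.1}$$

For one mapping $A$, Korpelevich [6] introduced the extragradient iteration

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$

Censor, Gibali and Reich [3] showed that a supporting half-space can replace $C$ in the second projection. For a nonexpansive mapping $S$ on a Hilbert space, Takahashi, Takeuchi and Kubota [11] obtained strong convergence with the shrinking projection method

$$u_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\quad C_{n+1}=\{z\in C_n:\|u_n-z\|\le\|x_n-z\|\},\quad x_{n+1}=P_{C_{n+1}}x_1;$$

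see also [5].

Peeyada, Cholamjiak and Yambangwai [9] combined these devices with inertia, a line search and parallel averaging. They proved strong convergence without a rate. Their application is image recovery, where

$$A_ix=B_i^T(B_ix-b_i). \tag{1.2}$$

Sharp rates are known for several methods without a hybrid step; see, e.g., [2, 10]. For hybrid methods, the closest result that we know is due to Beck and Sabach [1]. They proved an $O(n^{-1/2})$ bound on function values for a hybrid gradient method with two half-spaces.

The standard lower bounds do not show that such a slow rate occurs for (1.2). General lower bounds for quadratics with condition number $\kappa$ have order only $\sqrt\kappa$ [7, 8], and the slow example for Kelley's cutting-plane method in [8] is nonsmooth. The difficulty is that the set $C_n$ retains every earlier cut, while linear symmetric mappings leave little freedom to choose the cuts.

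In this paper, we show that the worst-case exponent of $\kappa$ for the algorithm of [9] on consistent problems (1.2) is $2$. The upper bound adapts the argument of [1], and our contribution is the two lower bounds, both for zero inertia. The first uses a nonnegativity constraint and allows arbitrary weights. It activates one coordinate per iteration, in the manner of [7]. The second is unconstrained, and uses $N\ge3$ matrices and nearly constant weights. There we prescribe a trajectory first and find the matrices afterwards, an approach familiar from Krylov methods [4].

We use three standard facts.

**(P1)** If $K$ is closed and convex, $\bar x=P_Kx_1$ and $x\in K$, then $\|x-\bar x\|^2+\|\bar x-x_1\|^2\le\|x-x_1\|^2$.

**(P2)** Let $K$ be defined by finitely many inequalities $\langle g_k,x\rangle\ge c_k$. A point $\bar x\in K$ equals $P_Kx_1$ if and only if $\bar x-x_1=\sum_k\pi_kg_k$, where $\pi_k\ge0$, and $\pi_k=0$ whenever the $k$th inequality is strict at $\bar x$.

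**(P3)** The inequality $\|t+g-z\|\le\|t-z\|$ is equivalent to $\langle g,z-t\rangle\ge\|g\|^2/2$.

## 2. Main Results

Let $\mathcal P(\kappa)$ be the class of problems (1.1)–(1.2), in any dimension, such that

$$\kappa^{-1}I\preceq B_i^TB_i\preceq2I,\qquad b_i=B_ix^*\quad(i=1,\dots,N)$$

for some $x^*\in C$. This point is the unique solution. We write

$$D=\|x_1-x^*\|,\qquad \Phi(x)=\frac1N\sum_{i=1}^N\|B_ix-b_i\|^2.$$

**Algorithm 2.1** ([9]). Fix $\rho,\mu\in(0,1)$ and $\theta_n\in[0,1)$. Fix weights $\alpha_n^0\ge0$ and $\alpha_n^1,\dots,\alpha_n^N>0$ with sum $1$. We start from $x_0=x_1\in C$ and $C_1=C$.

**Step 1.** Put $t_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n^i=P_C(t_n-\lambda_n^iA_it_n)$, where $\lambda_n^i$ is the largest of $1,\rho,\rho^2,\dots$ for which $\lambda_n^i\|A_it_n-A_iy_n^i\|\le\mu\|t_n-y_n^i\|$.

**Step 3.** Put $z_n^i=P_{T_n^i}(t_n-\lambda_n^iA_iy_n^i)$, where $T_n^i=\{z:\langle t_n-\lambda_n^iA_it_n-y_n^i,z-y_n^i\rangle\le0\}$.

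**Step 4.** Put $\bar u_n=\alpha_n^0t_n+\sum_{i=1}^N\alpha_n^iz_n^i$.

**Step 5.** Put $C_{n+1}=\{z\in C_n:\|\bar u_n-z\|\le\|t_n-z\|\}$ and $x_{n+1}=P_{C_{n+1}}x_1$.

**Theorem 2.2.** *Suppose that $\alpha_n^i\ge\alpha>0$ for all $n$ and all $i\ge1$, and put $c_0=N\alpha\rho\mu(1-\mu)/4$. For every problem in $\mathcal P(\kappa)$,*

$$\sum_{n\ge1}\Phi(x_n)^2\le(34D^2/c_0)^2. \tag{2.1}$$

*Consequently, $\|x_n-x^*\|>D/2$ for at most $(136\kappa/c_0)^2$ indices $n$.*

*Proof.* Drop the indices $n$ and $i$. The line search gives $\lambda\ge\rho\mu/2$. Since $x^*\in T$,

$$\|z-x^*\|^2\le\|t-x^*\|^2-\|t-z\|^2+2\lambda\langle Ay,y-z\rangle-2\lambda\|By-b\|^2.$$

Since $z\in T$, the two middle terms add up to at most

$$-\|t-y\|^2-\|y-z\|^2+2\lambda\langle At-Ay,z-y\rangle\le-(1-\mu)\|t-y\|^2.$$

Also $\lambda\|B(t-y)\|^2\le\mu\|t-y\|^2$, so $\lambda\|Bt-b\|^2\le2\lambda\|By-b\|^2+2\|t-y\|^2$. Combining these estimates and averaging over $i$, we obtain

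$$\|\bar u_n-x^*\|^2\le\|t_n-x^*\|^2-c_0\Phi(t_n). \tag{2.2}$$

Thus $x^*\in C_n$ for every $n$. Put $\Delta_n=\|x_{n+1}-x_n\|$. By (P1), $\sum\Delta_n^2\le D^2$ and $\|x_n-x^*\|\le D$, whence $\|t_n-x^*\|\le2D$. Since $x_{n+1}\in C_{n+1}$, (2.2) gives

$$c_0\Phi(t_n)\le4D\|\bar u_n-t_n\|\le8D\|x_{n+1}-t_n\|\le8D(\Delta_n+\Delta_{n-1}).$$

As $c_0\le1/16$, it follows that

$$\Phi(x_n)\le2\Phi(t_n)+4\Delta_{n-1}^2\le17D(\Delta_n+\Delta_{n-1})/c_0.$$

Squaring and summing proves (2.1). The last assertion follows from $\Phi(x)\ge\|x-x^*\|^2/\kappa$. □

Our first lower bound exploits the half-space in Step 3. Its normal can turn through a large angle in response to arbitrarily small matrix entries.

**Theorem 2.3.** *Let $N\ge1$, $\rho$, $\mu$ and the weights be arbitrary, and let $\theta_n\equiv0$. Let $\kappa\ge512/\mu$ and $m=\lfloor(\mu\kappa/512)^2\rfloor$. There are a problem in $\mathcal P(\kappa)$ with $C=\mathbb R_+^{m+4}$ and a starting point such that*

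$$\|x_n-x^*\|>D/2,\qquad 1\le n\le m+1.$$

*Proof.* The argument has three steps.

**Step 1. The problem.** Write points as $(x_F,u,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^{m+1}$. Let $e_0$ be the unit vector of $u$, and $e_k$ that of $v_k$. Put

$$a=\frac2\kappa,\quad\delta=\frac{\mu a}4,\quad\Lambda=\operatorname{diag}(a,1-a),\quad\xi=(1,\delta),\quad h=\tfrac12(\delta,-1).$$

Then

$$\Lambda(I-\Lambda)=a(1-a)I,\qquad\langle h,\xi\rangle=0,\qquad\langle h,(I-\Lambda)\xi\rangle=(1-2a)\delta/2. \tag{2.3}$$

For a small $\zeta>0$, let $\zeta_k=\zeta^{m+1-k}$, and define a symmetric matrix $M$ by

$$\langle Mx,x\rangle=\langle\Lambda x_F,x_F\rangle+2u\langle h,x_F\rangle+\tfrac12u^2+a\|v\|^2+2\sum_{k=1}^m\zeta_kv_k(u+v_{k+1}).$$

Constants in $O(\zeta)$ may depend on $\kappa$, $\mu$ and the weights of the first $m$ iterations.

Without the entries $\delta/2$ and $\zeta_k$, the matrix is the direct sum of $aI$ and $\begin{pmatrix}1-a&-1/2\\-1/2&1/2\end{pmatrix}$, and its spectrum lies in $[a,1.31]$. The omitted part has norm at most $\delta/2+O(\zeta)\le a/2$. Hence $\kappa^{-1}I\preceq M\preceq2I$.

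Take $B_i=M^{1/2}$ for all $i$, and put

$$x^*=((1,1),0,0),\qquad x_1=x^*+(\xi,0,0)+ae_1.$$

Then every $A_i$ equals $A=M(\cdot-x^*)$, and $D\ge1$. Let

$$\sigma_n=1-\alpha_n^0,\qquad\tau=64a/\mu,\qquad v_*=\min\{a,\ \delta\sigma_1/16,\dots,\delta\sigma_m/16\}.$$

We prove by induction, for $n\le m+1$, that $x_n-x^*=(s\xi,0,v)$ for some $s$ and $v$, where

$$v_k=0\ \ (k>n),\qquad v_n\ge v_*,\qquad\|x_n-x_1\|^2\le(n-1)\tau^2. \tag{2.4}$$

This holds for $n=1$. Since $m\tau^2\le1/16$, it implies the theorem. It also implies $3/4\le s\le5/4$ and $\|v\|\le1/2$.

**Step 2. The $n$th cut.** Assume (2.4) for some $n\le m$. Let $y=P_C(x_n-Ax_n)$. The vector $\nu=x_n-Ax_n-y$ consists of the negative coordinates of $x_n-Ax_n$. It is supported on $e_0,\dots,e_{n+1}$. Since $\langle h,\xi\rangle=0$ and $v_n\ge v_*$,

$$\nu=-\zeta_nv_n\bigl(e_0+e_{n+1}+O(\zeta)\bigr).$$

Moreover, $y-x^*=(s(I-\Lambda)\xi,0,v')$, where $v'=(1-a)v+O(\zeta)$ and $v'_k=0$ for $k>n$. Put $w=s(1-2a)\delta/2>\delta/3$. By (2.3),

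$$Ay=\bigl(a(1-a)s\xi,\ w+O(\zeta),\ a(1-a)v+O(\zeta)\bigr).$$

Therefore

$$\|Ax_n-Ay\|\le s(a^2+\delta)+s\delta/2+a^2/2+O(\zeta)<\mu sa\le\mu\|x_n-y\|,$$

and the line search accepts $\lambda=1$.

We have $\langle x_n-Ay-y,\nu/\|\nu\|\rangle=w/\sqrt2+O(\zeta)>0$. So the common value of the vectors $z_n^i-x_n$ is

$$g_n=-Ay+\tfrac w2(e_0+e_{n+1})+O(\zeta).$$

Its $\mathbb R^2$ component is exactly $-a(1-a)s\xi$, and it has no component along $e_k$ for $k>n+1$. For small $\zeta$,

$$\|g_n\|\le2a,\qquad\langle g_n,e_0\rangle<0,\qquad\langle g_n,e_{n+1}\rangle\ge\delta/8.$$

By (P3), the new cut is $\langle g_n,x-x_n\rangle\ge\sigma_n\|g_n\|^2/2$.

**Step 3. The next iterate.** The point $x_n+\tau e_{n+1}$ lies in $C_n$, because no earlier cut involves $e_{n+1}$. It satisfies the new cut, because $\tau\delta/8=2a^2$. Hence

$$\|x_{n+1}-x_1\|^2\le\|x_n-x_1\|^2+\tau^2\le n\tau^2\le1/16.$$

In $x_{n+1}$, replace $u$ and all $v_k$ with $k>n+1$ by zero. Also replace the $\mathbb R^2$ component of $x_{n+1}-x_1$ by its projection onto $\mathbb R\xi$. These changes preserve all cuts and membership in $C$, and do not increase the distance to $x_1$. By uniqueness of the projection, they change nothing. So $x_{n+1}$ has the required form.

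It remains to bound its newest coordinate. Let $\pi$ be the multiplier of $g_n$ in (P2), and let $\Delta=x_{n+1}-x_n$. Since $x_n$ satisfies all the other constraints,

$$\|\Delta\|^2\le\langle x_{n+1}-x_1,\Delta\rangle\le\pi\langle g_n,\Delta\rangle.$$

The new cut gives $\|\Delta\|\ge\sigma_n\|g_n\|/2$, so $\pi\ge\sigma_n/2$. By (P2), $\langle x_{n+1},e_{n+1}\rangle\ge\pi\delta/8\ge v_*$. This completes the induction. □

Without constraints, the half-spaces $T_n^i$ disappear and a different mechanism is needed. We build a trajectory that advances along an axis in steps of constant order. After every few steps, it performs a complete smaller trajectory of the same kind inside the hyperplane of its latest cut.

Fix an integer $L\ge0$ and numbers $\beta\in(0,1/2)$, $\Gamma\ge1$ and $K\ge1$. Put $E_L=1+\beta+\dots+\beta^L$. Asymptotic notation below refers to $\ell\to\infty$. It is uniform in all indices and in the data (2.5), and depends only on $L,\beta,\Gamma,K$.

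**Lemma 2.4.** *Let $\ell$ be sufficiently large, and let*

$$0\le c\le1/\ell,\qquad1/\Gamma\le\gamma\le\Gamma,\qquad|r|\le\ell^{-K},\qquad\chi>0, \tag{2.5}$$

*with $\chi\ge1/(2\ell)$ if $L\ge1$. Then there exist*

- *a tree $V$ with root $q$ and depth at most $L$, and a Euclidean space with orthonormal basis $V\cup\{p\}$;*
- *a diagonal matrix $Q$ with $Qq=q/\ell$ and $Qp=\chi p$;*
- *points $x_1=-\ell q,\ x_2,\dots,x_{m+1}=rp$ and vectors $d_n=cq-Qx_n+w_n$, $1\le n\le m$,*

*with the following properties.*

*(a) We have $\langle d_k,x_n-x_{k+1}\rangle\ge0$ for $k<n$. For each $n$, $x_n-x_1=\sum_{k<n}\pi_kd_k$, where the $\pi_k\ge0$ vanish at strict inequalities and $\sum\pi_k=O(\ell^{3/2})$.*

*(b) We have $\|d_n\|=O(1)$ and $\langle d_n,x_{n+1}-x_n\rangle=(1+o(1))(\gamma+\|d_n\|^2)$.*

*(c) We have $w_n\perp q$ and $\|w_n\|\le\ell^{-K}$. Both $|\langle x_n,p\rangle|$ and $|\langle d_n,p\rangle|$ are at most $|r|$.*

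*(d) There are distinct indices $n(v)$, $v\in V$, outside which $w_n=0$. The point $x_{n(v)}$ lies in the span of $v$ and its ancestors, and $\min_v|\langle x_{n(v)},v\rangle|\to\infty$.*

*(e) The diagonal entries of $Q$ on $V$ are at least $1/\ell$ and are $o(1)$. We have $m\asymp\ell^{E_L}$, and there is $m_0\asymp\ell^{E_L}$ such that $\langle x_n,q\rangle<-\ell/2$ for $n\le m_0$.*

*Proof.* Call such a configuration a *run*. By (a) and (P2), $x_n$ is the projection of $x_1$ onto a set containing $x_{m+1}$. Thus every run satisfies $\|x_n\|=O(\ell)$. We argue by induction on $L$, in five steps.

**Step 1. Outer steps and the case $L=0$.** Put $f(s)=c+s/\ell$. For each $s'\ge0$, the equation $f(s)(s-s')=\gamma+f(s)^2$ has a solution $s>s'$.

Start from $0$ and solve this equation repeatedly, until a value exceeds $\ell-\sqrt\ell$. The gaps equal $f(s)+\gamma/f(s)\ge2\sqrt\gamma$, and they are $O(1)$ when $s\ge\ell/10$. Divide the remaining interval up to $\ell$ into equal parts of length $(1+o(1))(1+\gamma)$. We obtain a grid on $[0,\ell]$ whose consecutive points $s'<s$ satisfy

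$$f(s)(s-s')=(1+o(1))(\gamma+f(s)^2). \tag{2.6}$$

Every positive grid point satisfies $sf(s)\ge\gamma/2$. Hence

$$f(s)^2\ge\gamma/(2\ell),\qquad s(1+s)\ge\gamma\ell/2. \tag{2.7}$$

The *level* of $x=-sq+y$, where $y\perp q$, is $s$. An *outer step* from $x$ to a lower level $s'$, with perturbation $w\perp q$, is

$$d=f(s)q-Qy+w,\qquad x^+=x_1+\pi d,\qquad\pi=(\ell-s')/f(s). \tag{2.8}$$

It replaces $y$ by $y^+=\pi(w-Qy)$. On the grid, $\pi=O(\ell^{3/2})$ by (2.7).

For $L=0$, take $V=\{q\}$ and descend the grid by outer steps. Use $w=0$, except in the last step, where $w=(r/\pi)p$. Let $n(q)$ be the index of that step. All the properties follow from (2.6)–(2.8).

**Step 2. Embedding smaller runs.** Let $L\ge1$ and $\ell'=\ell^\beta$, so that $\ell'^2=o(\ell)$. Fix an integer $k_0$ with $k_0(1-\beta)>K+\beta$.

Starting with the first grid point below $0.9\ell$, select every $k_0$th grid point, until a selected point falls below $\ell/4$. Call these points $s_1>\dots>s_J$. Then $J\asymp\ell$ and $s_J>\ell/5$.

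For each $j$, introduce a new basis vector $q_j$. Put $h_j=\ell-s_j$, and define $\varphi_j\in(0,\pi/2)$ by $h_j\tan\varphi_j=\ell'\cos\varphi_j$. Then $\varphi_j=O(\ell'/\ell)$. Set

$$o_j=x_1+\frac{h_j}{\cos^2\varphi_j}q,\qquad\chi_j=\frac{1/\ell'-\sin^2\varphi_j/\ell}{\cos^2\varphi_j}=\frac{1+o(1)}{\ell'}.$$

The level of $o_j$ is $s_j-o(1)$. Let $f_j$ be the value of $f$ at that level. Also put $q_{J+1}=p$ and $\chi_{J+1}=\chi$.

The $j$th *child* is a run of length parameter $\ell'$ and root $q_j$, in which $q_{j+1}$ plays the role of $p$. Its data are

$$c'=f_j\sin\varphi_j,\qquad\gamma'=\gamma+f_j^2,\qquad\chi'=\chi_{j+1},\qquad r'=r_j,$$

where $|r_j|\le\ell^{-K}$ is chosen in Step 3. Its other basis vectors are new. We use depth parameter $L-1$ for $j<J$ and $0$ for $j=J$. Since $c'=o(1/\ell')$, these runs exist by induction, with $\Gamma+1$ and $K/\beta$ in place of $\Gamma$ and $K$.

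Attach the trees of the children to $q$ to form $V$. Put $Qq_j=\chi_jq_j$, and retain the children's diagonal entries on their other vertices.

Define an isometry $U_j$ on the space of the $j$th child by

$$U_jq_j=\cos\varphi_j\,q_j+\sin\varphi_j\,q,$$

fixing its other basis vectors. Its range is orthogonal to $\nu_j=\cos\varphi_j\,q-\sin\varphi_j\,q_j$. We map each point $x'$ of the child to $x=o_j+U_jx'$ and keep its perturbation $w'$. The embedded child ends at $o_j+r_jq_{j+1}$ and starts at

$$-s_jq-\ell'\cos\varphi_j\,q_j=x_1+\frac{h_j}{\cos\varphi_j}\nu_j. \tag{2.9}$$

All its points have level $s_j+o(1)$.

Let $d=cq-Qx+w'$, and let $d'$ be the corresponding vector of the child. Since $w'\perp q_j$,

$$\langle d,U_jq_j\rangle=f_j\sin\varphi_j-\Bigl(\frac{\sin^2\varphi_j}{\ell}+\chi_j\cos^2\varphi_j\Bigr)\langle x',q_j\rangle=\langle d',q_j\rangle.$$

The vectors $d$ and $d'$ agree on the other basis vectors of the child, and $\langle d,q\rangle=f_j+o(1)$. Therefore

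$$d=U_jd'+(f_j+o(1))\nu_j. \tag{2.10}$$

**Step 3. Joining the children.** Descend the grid by outer steps. On reaching level $s_j$, insert the $j$th child. Then resume with an outer step to the next grid point below $s_j$.

The $k_0$ outer steps preceding level $s_j$ use $w=0$. Each multiplies the $q_j$ coordinate by a factor of modulus $\pi\chi_j\asymp\ell/\ell'$. For $j\ge2$, choose $r_{j-1}$ so that these steps arrive exactly at (2.9). Then

$$|r_{j-1}|=O\bigl(\ell'(\ell'/\ell)^{k_0}\bigr)\le\ell^{-K}.$$

For $j=1$, create the required $q_1$ coordinate one step earlier, using a perturbation parallel to $q_1$ of norm at most $\ell^{-K}$. Let $n(q)$ be the index of that step. All other outer steps use $w=0$.

After the last child, every outer step has $\pi\ge2\ell$. It therefore multiplies the $p$ coordinate by a factor of modulus $\pi\chi\ge1$. Choose $r_J$ so that the final point is $rp$. Then $|r_J|\le|r|$.

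This defines the run and proves (c). Property (d) holds at $n(q)$, and it passes to the embedded children because $\cos\varphi_j\to1$. Of order $\ell$ children have level above $0.6\ell$, and $E_L=1+\beta E_{L-1}$. This gives (e).

Let $\perp$ denote the component orthogonal to $q$. The construction also gives

$$\|x_n^\perp\|=O(\ell')\ \text{ for all }n,\qquad\|d_n^\perp\|=O(\ell'/\ell)\ \text{ for outer steps}. \tag{2.11}$$

Indeed, $d^\perp=y^+/\pi$ in (2.8), and $\pi$ is at least of order $\ell$ whenever $y^+\ne0$.

Relation (2.6) persists for the outer steps that leave a child. So (b) follows from (2.6) and (2.11) for outer steps. For steps inside a child, it follows from (2.10) and $\gamma'=\gamma+f_j^2$.

**Step 4. The inequalities in (a).** Fix a step $k$. If it belongs to a child or arrives at the start of one, let $\bar x$ be the last point of that child. Otherwise let $\bar x=x_{k+1}$.

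All iterates from $x_{k+1}$ to $\bar x$ satisfy the $k$th inequality. Inside a child this follows from (2.10). For the step arriving at (2.9), $d_k$ is a positive multiple of $\nu_j$, so equality holds throughout the child.

Now let $x_n$ come after $\bar x$. The step leaving $\bar x$ is an outer step, say from level $s$ to level $s'$. The level of $x_n$ is at most $s'+o(1)$, and $\langle d_k,q\rangle\ge(1-o(1))f(s)$. By (2.6), the $q$ coordinate contributes at least $\gamma-o(1)$ to $\langle d_k,x_n-\bar x\rangle$.

The other coordinates contribute $o(1)$. For an outer step, (2.11) bounds their contribution by $O(\ell'^2/\ell)$. For a step of the $j$th child, both $x_n$ and $\bar x$ vanish on the tree of that child. Only the $q_{j+1}$ coordinate remains, and it contributes $O(\ell^{-K}\ell')$ by (c). Hence $x_n$ satisfies the $k$th inequality.

**Step 5. The multipliers in (a).** After an outer step, (2.8) is the required representation. For a point of the $j$th child, its own representation together with (2.9) and (2.10) gives

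$$x_n-x_1=\sum_k\pi_k'd_k+\Bigl(\frac{h_j}{\cos\varphi_j}-\sum_k\pi_k'(f_j+o(1))\Bigr)\nu_j.$$

Here $\sum\pi'_k=O(\ell'^{3/2})=o(\ell)$ and $h_j\ge\ell/10$. So the coefficient of $\nu_j$ is positive and $O(\ell)$. The normal of the step arriving at (2.9) is a positive multiple of $\nu_j$ of norm at least $1/5$, and its inequality is an equality at $x_n$. This proves (a). □

A single symmetric matrix cannot in general produce the perturbations $w_n$. Two symmetric matrices, mixed in varying proportions, can.

**Lemma 2.5.** *Let $X$ be an invertible matrix with columns $\xi_1,\dots,\xi_d$, let $\omega_1,\dots,\omega_d\in\mathbb R^d$, and put $\tau_k=k/d$. There are symmetric matrices $W_1,W_2$ with $(W_1+\tau_kW_2)\xi_k=\omega_k$ for all $k$, and*

$$\|W_1\|,\|W_2\|\le3d^2\|X^{-1}\|^2\max_k\|\xi_k\|\max_k\|\omega_k\|.$$

*Proof.* Put $S_{lk}=\langle\xi_l,\omega_k\rangle$, and define

$$(Z_2)_{kk}=0,\qquad(Z_2)_{lk}=\frac{S_{lk}-S_{kl}}{\tau_k-\tau_l}\ \ (l\ne k),\qquad(Z_1)_{lk}=S_{lk}-\tau_k(Z_2)_{lk}.$$

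Both matrices are symmetric, and their entries have modulus at most $3d\max|S_{lk}|$. Take $W_i=X^{-T}Z_iX^{-1}$. Then $\langle\xi_l,(W_1+\tau_kW_2)\xi_k\rangle=S_{lk}$ for all $l$ and $k$, as required. □

**Theorem 2.6.** *Let $N\ge3$, $\rho,\mu\in(0,1)$ and $\theta_n\equiv0$. Let $\bar\alpha^0,\dots,\bar\alpha^N>0$ have sum $1$, and let $0<\eta<\frac12\min_i\bar\alpha^i$. For every sufficiently large $\kappa$, there are a problem in $\mathcal P(\kappa)$ with $C=\mathbb R^d$ and $d\le\kappa^2$, a starting point, and weights with $|\alpha_n^i-\bar\alpha^i|\le\eta$ for all $n$ and $i$, such that*

$$\|x_n-x^*\|>D/2,\qquad1\le n\le\kappa^{2-\eta}.$$

*Proof.* We proceed in three steps.

**Step 1. The trajectory.** Choose $\beta<1/2$ and $L$ with $E_L>2-\eta$. Apply Lemma 2.4 with

$$\ell=\kappa,\quad c=r=0,\quad\chi=1/\ell,\quad\gamma=1/\Gamma=\eta/5,\quad K=4L+8.$$

By (c), all the vectors $x_n,d_n,w_n$ lie in the span of $V$. We identify this span with $\mathbb R^d$. Since $E_L<2$, we have $d\le m\le\ell^2$ for large $\ell$.

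Let $X$ have the columns $x_{n(v)}$. By (d), $X=(I+R)X_0$, where $X_0$ is diagonal with entries of modulus at least $1$, and $R$ maps each vertex into the span of its proper ancestors. Thus $R^{L+1}=0$ and $\|R\|=O(\sqrt d\,\ell)=O(\ell^2)$. It follows that $\|X^{-1}\|=O(\ell^{2L})$.

Apply Lemma 2.5 with the prescribed values $-w_{n(v)}$. We obtain symmetric matrices $W_1,W_2$ of norm $O(\ell^{4L+5-K})=O(\ell^{-3})$, and numbers $u_n^1,u_n^2\in[0,1]$, such that

$$d_n=-(Q+u_n^1W_1+u_n^2W_2)x_n. \tag{2.12}$$

Here $u_n^1=u_n^2=0$ unless $n$ is one of the indices $n(v)$.

**Step 2. The matrices.** Put $\sigma=1-\bar\alpha^0$, $W_3=-W_1-W_2$, and $W_i=0$ for $i>3$. Define

$$G_i=\frac2\sigma Q+\frac{\ell}{\bar\alpha^i}W_i,\qquad M_i=\frac{I-(I-4G_i)^{1/2}}2.$$

By (e), $G_i\succeq\ell^{-1}I$ for large $\ell$, and $\|G_i\|=o(1)$. Therefore

$$M_i-M_i^2=G_i,\qquad\kappa^{-1}I\preceq M_i\preceq\mu I.$$

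Take $B_i=M_i^{1/2}$ and $b_i=0$, so that $x^*=0$ and $D=\ell$. The line search always accepts $\lambda=1$, and $T_n^i=\mathbb R^d$. Hence $z_n^i=t_n-G_it_n$.

**Step 3. The weights.** For $n\le m_0$, we have $\|d_n\|\ge\langle d_n,q\rangle>1/2$. By (b),

$$\psi_n:=\frac{\langle d_n,x_{n+1}-x_n\rangle}{\|d_n\|^2}\in[1-o(1),\,1+4\gamma+o(1)].$$

Put $\delta_n^i=2\psi_nu_n^i/\ell$ for $i=1,2$, and $\delta_n^i=0$ for $i\ge3$. Define

$$\alpha_n^i=\bar\alpha^i\Bigl(\psi_n+\delta_n^i-\frac{\bar\alpha^1\delta_n^1+\bar\alpha^2\delta_n^2}{\sigma}\Bigr)\quad(i\ge1),\qquad\alpha_n^0=1-\sigma\psi_n.$$

For $n>m_0$, put $\alpha_n^i=\bar\alpha^i$. These weights have sum $1$, and $|\alpha_n^i-\bar\alpha^i|\le4\gamma+o(1)\le\eta$.

Since $\sum_iW_i=0$, for $n\le m_0$ we have

$$\sum_{i=1}^N\alpha_n^iG_i=2\psi_n(Q+u_n^1W_1+u_n^2W_2).$$

Suppose that the algorithm has produced the points $x_1,\dots,x_n$ of the run, where $n\le m_0$. By (2.12), $\bar u_n-x_n=2\psi_nd_n$. By (P3), the new cut is

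$$\langle d_n,x-x_n\rangle\ge\psi_n\|d_n\|^2,\qquad\text{that is,}\qquad\langle d_n,x-x_{n+1}\rangle\ge0.$$

By (a) and (P2), the next iterate is the point $x_{n+1}$ of the run. So the algorithm follows the run for $m_0$ iterations. By (e), $\|x_n\|>\ell/2$ for $n\le m_0$, and $m_0\ge\kappa^{2-\eta}$ for large $\kappa$. □

**Remark 2.7.** Take weights as in Theorem 2.2 and $\theta_n\equiv0$, and replace Step 5 by $x_{n+1}=\bar u_n$. Then (2.2) gives

$$\|x_{n+1}-x^*\|^2\le(1-c_0/\kappa)\|x_n-x^*\|^2,\qquad\sum_n\Phi(x_n)\le D^2/c_0.$$

This method halves the error in $O(\kappa)$ iterations on all of $\mathcal P(\kappa)$, including both of our examples. The extra power of $\kappa$ is therefore the cost of the hybrid step.

## 3. Application to Image Restoration Problems

In the noise-free version of the model in [9], $x^*$ is an image and $b_i=B_ix^*$ are its degraded copies. The constraint $C=\mathbb R^d_+$ says that pixel values are nonnegative. Halving $\|x-x^*\|$ raises the peak signal-to-noise ratio (PSNR) by $20\log_{10}2\approx6.02$ dB.

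The quality of the data fit is measured by

$$n(\varepsilon)=\min\{n:\Phi(x_n)\le\varepsilon^2D^2\}.$$

**Corollary 3.1.** *Let $\varepsilon>0$ be sufficiently small.*

*(i) Under the assumptions of Theorem 2.2, $n(\varepsilon)\le1+(34/c_0)^2\varepsilon^{-4}$, whatever $\kappa$ is.*

*(ii) For zero inertia, any $N$ and any weights, some consistent nonnegative least squares problem has $n(\varepsilon)>(\mu/2048)^2\varepsilon^{-4}$.*

*(iii) In the setting of Theorem 2.6, some consistent unconstrained problem and some weights within $\eta$ of $(\bar\alpha^i)$ give $n(\varepsilon)>(2\varepsilon)^{-4+2\eta}$.*

*Proof.* Part (i) follows from (2.1). For (ii) and (iii), take $\kappa=1/(4\varepsilon^2)$ in Theorems 2.3 and 2.6. Then $\|x_n-x^*\|>D/2$ implies $\Phi(x_n)>D^2/(4\kappa)=\varepsilon^2D^2$. □

Table 1: Worst-case numbers of iterations, for zero inertia and weights bounded below.

| Method and setting | Gain of 6.02 dB on $\mathcal P(\kappa)$ | Data fit $\varepsilon$, over all $\kappa$ |
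|---|---|---|
| Algorithm 2.1, $C=\mathbb R_+^d$, any $N$, any given weights | $\Theta(\kappa^2)$ | $\Theta(\varepsilon^{-4})$ |
| Algorithm 2.1, $C=\mathbb R^d$, $N\ge3$, worst weights near given constants | $\kappa^{2-o(1)}$ | $\varepsilon^{-4+o(1)}$ |
| Step 5 replaced by $x_{n+1}=\bar u_n$ | $O(\kappa)$ | $O(\varepsilon^{-2})$ |

These bounds concern general matrices and exact arithmetic. They do not predict the behaviour of the particular convolution blurs tested in [9].

## 4. Conclusions

On consistent least squares problems with weights bounded below, the convergence theorem of [9] can be sharpened to an $O(\kappa^2)$ bound for halving the error and an $O(\varepsilon^{-4})$ bound for fitting the data. Neither exponent can be lowered uniformly in the dimension. For zero inertia, this holds under a nonnegativity constraint for all weights, and without constraints for three matrices and nearly constant weights.

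We have not settled the unconstrained case with exactly constant weights or with $N\le2$. We also do not know whether a prescribed positive inertia can improve the exponents on least squares problems.
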